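# Counterfactual Realizability Across Units: The Cost of a Sample Is a Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual distribution is called *realizable* when a single experimental unit can be made to yield a sample from it. The physical constraint behind this notion is that a unit undergoes each causal mechanism at most once. That constraint does not prevent an experimenter from using several units and passing values between them. We ask how many units a counterfactual sample then costs.

From the diagram, the query and the available actions we build a conflict graph $H$. If each relevant variable has a value that the query never imposes on it, one exact sample costs exactly $\chi(H)$ units. With two such values and ordinary randomization available, samples in bulk cost $\chi_f(H)$ units each, where $\chi_f$ is the fractional chromatic number. The same number is the exact asymptotic factor by which normalized minimax estimation risk exceeds that of direct sampling. The lower bounds hold against all adaptive, randomized protocols. Every graph occurs as $H$; in particular, there is a query for which one sample costs three units and two samples cost five. Without the spare value, computing the cost is PSPACE-hard.

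## 1 Introduction

The Pearl Causal Hierarchy separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) distributions (Bareinboim et al., 2022). Part of $\mathcal L_3$ is open to experiment. Building on Bareinboim et al. (2015), Raghavan and Bareinboim (2025) studied when an agent with a given set of physical actions can measure all the terms of a counterfactual query on one unit. Such a query is *realizable*. Their later work determines which counterfactuals can be identified from realizable data (Raghavan and Bareinboim, 2026).

Both results give a yes-or-no answer, and between them lies a quantitative question. Suppose that $X$ has two unconfounded children $Y,Z$, and that the agent can only run an ordinary trial on $X$. Then $P(Y_x,Z_{x'})$ is not realizable. Yet reading $Y$ on a unit given $x$, and $Z$ on another unit given $x'$, produces an exact sample. The missing capability has cost the agent one extra unit.

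Our question is therefore: *how many units does it take to draw a sample from a counterfactual distribution?* The agent may interleave experiments, copy values between units, and process the data in any way. Our contributions are as follows.

- In Sec. 2 we define multi-unit protocols and their cost.
- In Sec. 3 we construct the conflict graph $H$ and give two sampling algorithms. Under the conditions stated there, both are optimal. One sample costs $\chi(H)$ units (Thm. 3.5), and $m$ samples cost $(\chi_f(H)+o(1))m$ units (Thm. 3.7).
- In Sec. 4 we give consequences for estimation and design.
  - The normalized minimax risk with $n$ units is $(\chi_f(H)+o(1))/n$, over all adaptive designs and estimators (Thm. 4.1).
  - Every graph arises, so the savings from sampling in bulk are unbounded (Cor. 4.2).
  - The hypothesis of the one-sample formula marks a jump from NP-completeness to PSPACE-hardness (Thm. 4.3).

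Several ingredients are borrowed. The samplers rest on the c-component factorization (Tian and Pearl, 2002; Correa et al., 2021), which Rahman et al. (2024) use to sample causal effects from learned conditionals. Acharya et al. (2018) let one intervention serve many c-components, and bound the number of distinct interventions needed to learn a whole model. Conflict graphs appear in network experiments, where they give upper and lower bounds on minimax risk that need not match (Kandiros et al., 2024; 2026). Fractional colourings are used to schedule incompatible quantum measurements (King et al., 2025). What is new here is the exact cost of an individual counterfactual query under a given action set.

All longer proofs are in the appendices.

**Preliminaries.** An SCM $\mathcal M$ generates each $V\in\mathbf V$ as $f_V(\mathbf{Pa}_V,\mathbf U_V)$. The causal diagram $\mathcal G$ is acyclic. Domains are finite, known, and of size at least two. The class $M(\mathcal G)$ consists of the SCMs in which each $f_V$ reads only parents of $V$, and in which disjoint sets of variables with no bidirected edge between them have independent exogenous vectors. A query is $Q=P(\mathbf W_\star)$, where $\mathbf W_\star$ is a nonempty list of potential responses $W_{\mathbf t}$ with $W\notin\mathbf T$.

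For a loopless graph $H$, let $\chi_m(H)$ be the least number of independent sets, with repetition, that cover every vertex $m$ times. Then $\chi=\chi_1$, and $\chi_f=\min_m\chi_m/m$, the minimum being attained. By LP duality there are weights $w_B\ge0$ on the vertices such that

$$\sum_B w_B=\chi_f(H),\qquad \sum_{B\in I}w_B\le1\quad\text{for every independent set } I \tag{1}$$

(Scheinerman and Ullman, 1997). If $H$ has a loop, we put $\chi(H)=\infty$.

## 2 Multi-unit data-collection procedures

We use the actions of Raghavan and Bareinboim (2025).

- $\text{Rand}(X)$ erases $f_X$ and enforces a value on all edges leaving $X$.
- $\text{ctf-Rand}(X\to\mathbf C)$ enforces a value on the edges from $X$ to a set $\mathbf C$ of its children, and leaves $f_X$ intact.

An action *covers* the edges on which it enforces a value. The available actions form a set $\mathbb A$. As in that paper, the sets $\mathbf C$ available for a given $X$ are pairwise nested or disjoint. A smaller action overrides a larger one, and $\text{Rand}(X)$ counts as the largest. The agent may choose the enforced value, as in that paper's Write and ctf-Write.

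**Definition 2.1 (Protocol).** At each step, using private randomness and everything read so far, the agent does one of the following:

1. selects a fresh unit, whose exogenous vector is an independent draw from $P(\mathbf U)$;
2. performs an action from $\mathbb A$ on a selected unit;
3. runs a mechanism whose inputs are determined on a selected unit, and reads its output;
4. stops and reports an answer.

On each unit, every mechanism and every action is used at most once, and $f_X$ and $\text{Rand}(X)$ are not both used. An action must precede every mechanism whose input it covers. An edge $X\to C$ carries the value of the smallest performed action covering it. If there is none, it carries that unit's output of $f_X$. The sequence of steps and readings is the *transcript*. ∎

**Example 1 (Two screening models).** An application has a qualification score $A$ and a demographic attribute $X$. Both are parents of an admission decision $Y$ and a scholarship decision $Z$, and there is no confounding. An auditor wants to sample $P(Y_x,Z_{x'})$ using only Rand actions.

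She enforces $x$ on a first unit and reads $A$ and $Y$. On a second unit she enforces $x'$, enforces the score she has just read, and reads $Z$. The two decisions have the required joint law. Thm. 3.5 will show that two units are necessary, that one suffices if $\text{ctf-Rand}(X\to Y)$ is added, and that without this action no fixed number suffices if $Y\leftrightarrow Z$ is added. ∎

**Definition 2.2 (Cost).** Fix $\mathcal G$, $\mathbb A$ and $Q$.

- $N$ is the least $n$ such that some protocol never selects more than $n$ units and reports an exact sample of $Q$ in every $\mathcal M\in M(\mathcal G)$.
- $C_\varepsilon(m)$ is the infimum of $\sup_{\mathcal M}\mathbb E[\text{units selected}]$ over protocols whose answer is, in every $\mathcal M$, within total variation $\varepsilon$ of $m$ i.i.d. samples of $Q$.

If there is no such protocol, the cost is $\infty$. ∎

The definition constrains only the law of the answer. The reported values need not have been measured on any unit.

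## 3 The cost of a counterfactual

### 3.1 The conflict graph

For a term $W_{\mathbf t}$, consider the variables outside $\mathbf T$ that have a directed path to $W$ avoiding $\mathbf T$, including $W$ itself. The term *labels* every edge $X\to V$ into such a variable. The label is the value of $X$ in $\mathbf t$ if $X\in\mathbf T$, and is $\mathsf{nat}$ otherwise.

Let $\mathbf D$ be the union of these sets of variables over all terms, and let $\mathbf O\subseteq\mathbf D$ consist of the variables $W$ of the terms. A $\mathsf{nat}$ edge has both ends in $\mathbf D$, and every variable of $\mathbf D\setminus\mathbf O$ has an outgoing $\mathsf{nat}$ edge.

The *controller* of an edge is the smallest action in $\mathbb A$ that covers it, if there is one.

**Definition 3.1 (Admissible query).** A query is *admissible* if (i) no edge receives two different labels, and (ii) every edge with a constant label has a controller. ∎

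Condition (i) restates the ancestor criterion of Raghavan and Bareinboim (2025, Cor. 3.7). The next proposition is a variant of known non-identifiability results (Correa et al., 2021; Raghavan and Bareinboim, 2026). We prove it for protocols in App. C.

**Proposition 3.2.** If $Q$ is not admissible, there are two SCMs in which every protocol has the same transcript law, while the two laws of the query have disjoint supports. In particular $N=\infty$. ∎

From now on $Q$ is admissible. The labels then define an edge intervention in the sense of Shpitser and Tchetgen Tchetgen (2016). For $V\in\mathbf D$, define $\tilde V$ recursively by evaluating $f_V$ on the labels of its incoming edges, reading $\mathsf{nat}$ on $X\to V$ as $\tilde X$. Induction along a topological order gives $W_{\mathbf t}=\tilde W$ for every term. So $Q$ is the $\mathbf O$-marginal of the law $\tilde Q$ of $\tilde{\mathbf D}$.

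**Definition 3.3 (Conflict graph).** A *block* is a connected component of $\mathbf D$ under bidirected edges and directed edges that have no controller. A block $B$ makes two kinds of *request*:

- for each edge with head in $B$ that has a controller, it requests the edge's label from that controller;
- for each $X\in B$ with $\text{Rand}(X)\in\mathbb A$, it requests $\mathsf{nat}$ from $\text{Rand}(X)$.

The vertices of $H$ are the blocks. Two blocks are adjacent if they request different labels from the same action. A block that does so by itself has a loop.

For an assignment $\mathbf d$ to $\mathbf D$, the subgraph $H_{\mathbf d}$ is defined in the same way, after replacing $\mathsf{nat}$ by $d_X$ in all requests to actions on $X$. ∎

**Definition 3.4 (Spare value).** A value of $X\in\mathbf D$ is *spare* if it labels no edge leaving $X$. ∎

A variable lacks a spare value only if the query needs its mechanism and also sets it to every one of its values. In Example 1 all values are spare. In the query $P(Y_x,X)$, any $x'\ne x$ is spare.

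### 3.2 One sample

List $\mathbf D$ in topological order as $V_1,\dots,V_r$. A *history* $h$ assigns values to an initial segment of this list. The input that $h$ *demands* on an edge out of $X$ is the edge's label, with $\mathsf{nat}$ replaced by $h_X$.

Our algorithms *assign* each unit to an independent set $I$ of blocks, and run only the mechanisms of those blocks on it. They also *feed* the unit, as follows. Once the value of $X$ enters the history (or at the start, if $X\notin\mathbf D$), perform every action on $X$ that $I$ requests, with the demanded value. The one exception is that $\text{Rand}(X)$ is omitted when $X$ lies in a block of $I$.

> **Algorithm 1: SPLICE**
>
> 1. Properly colour $H$ with $\chi(H)$ colours. Assign one fresh unit to each colour class. Start with the empty history.
> 2. For $k=1,\dots,r$: run $f_{V_k}$ on the unit responsible for the block of $V_k$, append the output to the history, and feed all units.
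> 3. Report the history on $\mathbf O$.

**Theorem 3.5 (Cost of one sample).** For every diagram, action set and admissible query,

$$\sqrt{\chi(H)}\ \le\ \max_{\mathbf d}\chi(H_{\mathbf d})\ \le\ N\ \le\ \chi(H).$$

If every variable in $\mathbf D$ has a spare value, then $N=\chi(H)$. ∎

With or without spare values, $N=1$ exactly when $H$ has no edges or loops, and $N<\infty$ exactly when $H$ has no loops. If every edge has its own ctf-Rand action, then $H$ is edgeless, and we recover the criterion of Raghavan and Bareinboim (2025, Cor. 3.7).

**Example 2 (No spare value).** Consider $Y\leftarrow X\to Z$, the query $P(X,Y_0,Z_1)$, and $\mathbb A=\{\text{Rand}(X)\}$. Here $H$ is a triangle, so the cost is three if $X$ has a third value. If $X$ is binary, the cost is two. A unit left alone supplies $X$ and whichever response matches it, and a second unit supplies the other response. ∎

### 3.3 Many samples

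Choose independent sets $I_1,\dots,I_a$ that cover each block exactly $b$ times, with $a/b=\chi_f(H)$. A *team* consists of $a$ units, where the unit of *type* $j$ is assigned to $I_j$.

A team holds $b$ copies of every block, but it does not automatically yield $b$ samples. Two blocks in one unit may serve different samples. Those samples may need different values of a shared parent, and one action can enforce only one value. Moving a block to a new unit midway is also costly, because its earlier outputs must be reproduced and may be very rare.

The next algorithm keeps a team together only while its samples have the same history, and forms new teams after every variable. It dissolves teams before their history becomes too rare, using thresholds that decrease from stage to stage. A sample served by teams is *pooled*. A *solo* sample owns one private unit per block.

> **Algorithm 2: REGROUP**
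>
> Put $g=\lceil m/b\rceil$ and $\eta=g^{-1/(r+1)}$. Start with $g$ teams and $bg$ pooled samples, all with the empty history. Write $g_h$ for the number of teams with history $h$.
>
> For $k=0,\dots,r-1$, let $B$ be the block of $V_{k+1}$ and $J=\{j:B\in I_j\}$, and do the following.
>
> 1. Extend each solo sample by running $f_{V_{k+1}}$ on its unit for $B$.
> 2. For each history $h$ of length $k$ with $g_h>0$:
>    - (a) Match its $bg_h$ pooled samples to the $bg_h$ units with types in $J$ in its teams. Then run $f_{V_{k+1}}$ on these units and extend the samples.
>    - (b) Let $c_j(y)$ count the type-$j$ units that returned $y$. Put $g_{hy}=\min_{j\in J}c_j(y)$ if this is at least $g\eta^{k+1}$, and $g_{hy}=0$ otherwise.
>    - (c) From the old teams, form $g_{hy}$ teams with history $hy$. For $j\in J$ use type-$j$ units that returned $y$; their samples stay pooled. For $j\notin J$ use any type-$j$ units.
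>    - (d) Every other sample from (a) becomes solo. It keeps its matched unit, now assigned to $\{B\}$. For each block $B'\ne B$, it tries fresh units, assigned to $\{B'\}$ and fed according to $h$, until one reproduces the values of $h$ on $B'$. Discard all unused units.
> 3. Feed every retained unit according to its new history.
>
> Report the first $m$ samples on $\mathbf O$.

**Definition 3.6 (Regular instance).** An admissible instance is *regular* if every labelled edge has a controller and every variable in $\mathbf D$ has two spare values. ∎

The first condition holds whenever Rand is available for every variable. The second holds, even for binary variables, whenever no variable of $\mathbf D$ occurs in a subscript.

**Theorem 3.7 (Cost of many samples).** Suppose that $H$ is loopless.

(a) REGROUP returns $m$ exactly i.i.d. samples of $Q$, and
$$C_0(m)\le \chi_f(H)\,m+O\big(m^{r/(r+1)}\big).$$
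The implied constant does not depend on the SCM, and no positivity is assumed.

(b) If the instance is regular, then for all $m\ge1$ and $\varepsilon\ge0$,
$$C_0(m)\ge\chi_m(H),\qquad C_\varepsilon(m)\ge(1-2e\varepsilon)\,\chi_f(H)\,m.$$

Hence $C_{\varepsilon_m}(m)/m\to\chi_f(H)$ for every regular instance and every sequence $\varepsilon_m\to0$. ∎

## 4 Applications: estimation and experiment design

### 4.1 Estimation: the effective sample size

An analyst who only wants probabilities might hope to save units by never forming samples. In the worst case there is no saving.

Consider protocols that select at most $n$ units in expectation in every SCM, and report an estimate $\hat q_E\in[0,1]$ for each event $E$ concerning the query. Define

$$R(n)=\inf_{\text{protocols}}\ \sup_{\mathcal M,\,E:\ 0<Q(E)<1}\ \frac{\mathbb E\,(\hat q_E-Q(E))^2}{Q(E)\,(1-Q(E))}.$$

With this normalization, the empirical frequencies of $n$ direct samples have risk exactly $1/n$.

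**Theorem 4.1 (Minimax risk).** For a regular instance with loopless $H$,
$$\lim_{n\to\infty} nR(n)=\chi_f(H).\qquad∎$$

Thus $n$ units are worth $n/\chi_f(H)$ direct samples. This also prices a counterfactual mediator. If a new ctf-Rand action changes $H$ into $H'$, it divides the required number of units by $\chi_f(H)/\chi_f(H')$. Since a graph with an edge has $\chi_f\ge2$, a regular query that cannot be sampled from one unit loses at least half of its effective sample size.

### 4.2 Experiment design: savings in bulk and hardness

**Example 3 (Every graph occurs).** Let $\Gamma$ be a simple graph. Take a binary outcome for each vertex. For each edge $e$, take a binary root $X_e$ whose children are the two ends of $e$. There is no confounding, and only Rand actions are available.

The query contains one term per outcome, which fixes all parents of that outcome. It sets $X_e=0$ for one end of $e$ and $X_e=1$ for the other. The instance is regular and $H=\Gamma$.

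There are no $\mathsf{nat}$ edges, so independent sets covering each outcome $m$ times directly give $m$ samples. Together with Thm. 3.7(b), this shows that $C_0(m)=\chi_m(\Gamma)$ for every $m$. For the five-cycle, **one sample costs three units and two samples cost five**. ∎

**Corollary 4.2 (Savings in bulk).** For every integer $k\ge2$ and every $\delta>0$, there is a binary, unconfounded instance in which one sample costs $k$ units and bulk samples cost less than $2+\delta$ units each. ∎

Indeed, the Kneser graph on the $b$-subsets of a set of size $2b+k-2$ has chromatic number $k$ (Lovász, 1978). The subsets containing a given point form an independent set, so $\chi_b\le 2b+k-2$. It remains to take $b$ large.

Example 2 might suggest that some refinement of $H$ would remove the need for spare values. The next result rules this out for any graph computable in polynomial time, unless NP = PSPACE.

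**Theorem 4.3 (Hardness).** Deciding whether $N\le3$ is NP-complete when every variable in $\mathbf D$ has a spare value. Without that condition it is PSPACE-hard, even for binary variables and no confounding. ∎

## 5 Conclusion

Realizability is the case of cost one in a quantitative theory. Given spare values, conflicts between blocks of a query are paid for in units: the chromatic number for one sample, and the fractional chromatic number for bulk sampling and estimation. In the worst case, no use of adaptivity, randomization or post-processing lowers these prices.

# Appendices

## A Discussion

**Nested queries.** The proofs of Thms. 3.5, 3.7 and 4.1 use only the labelled graph and the set $\mathbf O$. They therefore apply to any marginal of an edge intervention, such as the response $Y_{x'Z_x}$ of mediation analysis. The lower bounds hold even when $\mathbf O$ is a single binary variable.

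**Copying within a unit.** A protocol may enforce a value that it has read, which CTF-REALIZE does not do. This can matter even for one unit. With $\text{ctf-Rand}(X\to\{Y,Z\})$ and $\text{ctf-Rand}(X\to Z)$, one can sample $P(Y_x,Z)$ in the fork by restoring the natural value of $X$ through the smaller action.

**Limitations.** The diagram must be known, and units must be able to wait while others are measured. Without spare values, Thm. 3.5 gives bounds only. For instances that are not regular, we prove the upper bound of Thm. 3.7(a) but do not determine the bulk rate.

## B Two lemmas on protocols

Suppose that all mechanisms of a block are run on some unit. Each request of the block then has a *delivered value* in that unit. For a request of the first kind, it is the value carried by the edge. For the second kind, it is the output of $f_X$.

**Lemma B.1.** Within one unit, all delivered values of requests to the same action are equal.

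*Proof.* Since actions are nested or disjoint, two edges with the same controller are covered by the same actions. Those that are performed precede both heads, so the edges carry the same value. If the controller is $\text{Rand}(X)$ and $f_X$ is run, then no performed action covers the edge. It therefore carries the output of $f_X$. ∎

For a history $h$ of length $k$, let $E_B(h)$ be the event that every $V_j\in B$ with $j\le k$ returns its value in $h$ on the input demanded by $h$. This event depends only on the exogenous vector $\mathbf U_B$. Different blocks have mutually independent exogenous vectors, so

$$\tilde Q(h)=\prod_B P(E_B(h)). \tag{2}$$

A unit assigned to $I$ *follows* $h$ if it has been fed according to $h$, and the mechanisms of $I$ among $V_1,\dots,V_k$ were run on the demanded inputs and returned the values in $h$.

**Lemma B.2.** Let $H$ be loopless. In either algorithm, suppose that $f_{V_{k+1}}$ is run on distinct units that follow histories $h_1,h_2,\dots$ of length $k$. Each run receives the demanded input. Given the transcript before these runs, their outputs are independent, with laws $\tilde Q(\cdot\mid h_1),\tilde Q(\cdot\mid h_2),\dots$.

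*Proof.* Feeding is well defined because an independent set requests at most one label from each action.

Consider an edge $X\to V_{k+1}$, and let $I$ be the unit's assignment when $X$ was fed. If the controller was performed, the edge carries the demanded value. Otherwise there are two cases.

- The edge has no controller. Its label is $\mathsf{nat}$ by admissibility, and $X$ is in the same block as $V_{k+1}$.
- The controller is $\text{Rand}(X)$, and $X$ lies in a block of $I$. The label is $\mathsf{nat}$ because that block requests $\mathsf{nat}$.

In both cases the edge carries the unit's own output of $f_X$, which is the value in the history.

Both algorithms make their choices as functions of earlier readings. A given transcript therefore occurs exactly when each recorded run returns its recorded output on its recorded input. Each such condition involves a single vector $\mathbf U_B^{(i)}$. So these vectors remain independent given the transcript, each conditioned on its own runs.

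For a unit following $h$ and the block $B\ni V_{k+1}$, the condition is $E_B(h)$. The next output is $y$ with probability $P(E_B(hy))/P(E_B(h))$, which equals $\tilde Q(y\mid h)$ by (2). ∎

## C Proofs for one sample

### Theorem 3.5

**Upper bound.** We may assume that $H$ is loopless. In SPLICE, all units follow the common history. Lemma B.2 and the chain rule show that the final history has law $\tilde Q$.

**A family of SCMs.** Fix $\mathbf d$, and choose $d'_V\ne d_V$ for each $V\in\mathbf D$. Let $\mathcal J$ consist of the variables of $\mathbf D$ and the bidirected edges within $\mathbf D$. Take independent bits $U_j\sim\text{Bernoulli}(p_j)$ for $j\in\mathcal J$.

Variables outside $\mathbf D$ are constant. For $V\in\mathbf D$, let $f_V$ return $d_V$ if all of the following hold, and $d'_V$ otherwise:

- its input is the one demanded by $\mathbf d$;
- $U_V=1$;
- $U_e=1$ for every edge $e\in\mathcal J$ at $V$.

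If all bits are 1, then $\tilde{\mathbf D}=\mathbf d$. If some bit is 0, then some $\tilde V$ equals $d'_V$, and this deviation passes along $\mathsf{nat}$ edges to $\mathbf O$. Hence $Q(\mathbf d_{\mathbf O})=\prod_jp_j$.

**A sparse configuration.** Take an exact protocol with $n$ units. Describe their bits by $S=(S_j)_{j\in\mathcal J}$, where $S_j$ is the set of units with $U_j=1$. Let $\phi(S)$ be the probability, over the agent's randomness, of reporting $\mathbf d_{\mathbf O}$. Exactness gives

$$\sum_S\phi(S)\prod_j p_j^{|S_j|}(1-p_j)^{n-|S_j|}=\prod_jp_j\qquad\text{for all }p\in[0,1]^{\mathcal J}.$$

Setting one $p_j$ to 0 and the others to $1/2$ shows that $\phi(S)=0$ whenever some $S_j$ is empty. Next set all $p_j=p$, divide by $p^{|\mathcal J|}$, and let $p\to0$. This shows that $\phi(S)>0$ for some $S$ in which every $S_j$ is a singleton $\{i(j)\}$.

There are finitely many configurations. We can therefore fix the agent's randomness so that it reports $\mathbf d_{\mathbf O}$ on this $S$, and on no configuration with an empty component.

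**The colouring.** In the execution on $S$, each $f_V$ with $V\in\mathbf D$ is run on unit $i(V)$ and returns $d_V$. Otherwise, switching off $U_V$ in that unit would change no reading, and the agent would report $\mathbf d_{\mathbf O}$ with $S_V$ empty. Two consequences follow.

- For a bidirected edge $e$ between $V,V'\in\mathbf D$, we have $i(V)=i(e)=i(V')$.
- If $X\to V$ has no controller, then $f_X$ returned $d_X$ on unit $i(V)$, so $i(X)=i(V)$.

Thus $i$ is constant on blocks. In its own unit, every request of a block is delivered its label, with $\mathsf{nat}$ replaced by the value in $\mathbf d$. By Lemma B.1, $i$ is a proper colouring of $H_{\mathbf d}$. Hence $n\ge\chi(H_{\mathbf d})$.

**Conclusion.** If every $d_V$ is spare, then $H_{\mathbf d}=H$. In general, no constant equals both $d_X$ and $d'_X$, so every edge or loop of $H$ belongs to $H_{\mathbf d}$ or to $H_{\mathbf d'}$. The product colouring gives $\chi(H)\le\chi(H_{\mathbf d})\chi(H_{\mathbf d'})$. ∎

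### Proposition 3.2

**Failure of (i).** Suppose that terms $Y_{\mathbf s}$ and $Z_{\mathbf t}$ label $X\to V$ differently. Make all non-descendants of $V$ constant. If one label is $\mathsf{nat}$, choose the constant for $X$ to differ from the other label. Then $V$ receives different inputs $\mathbf a$ and $\mathbf a'$ in the two regimes.

Let $V$ take two values, called 0 and 1. We choose deterministic mechanisms for its proper descendants $C$ in topological order. In each regime, the two values of $V$ induce a pair of inputs to $C$. A graph with at most two edges and no loops is bipartite. So we can choose a two-valued $f_C$ that separates each of these pairs whose members differ.

There is a path from $V$ to $Y$ avoiding $\mathbf S$, and the two values of $V$ remain distinguished along it. Thus $Y_{\mathbf s}$ determines $V_{\mathbf s}$. Likewise $Z_{\mathbf t}$ determines $V_{\mathbf t}$.

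Let $U$ be a private fair bit. In the first SCM, $f_V$ always returns $U$. In the second, it returns $1-U$ on $\mathbf a'$ and $U$ elsewhere. Since $f_V$ runs at most once per unit, every protocol sees a fresh fair bit in both. But $V_{\mathbf s}=V_{\mathbf t}$ always holds in the first SCM and never in the second.

**Failure of (ii) alone.** Suppose that $X\to C$ has constant label $x$ and no controller. Use the SCM from the proof of Thm. 3.5 with all $p_j=1$, but make $f_X$ a constant $x'\ne x$. If $X\in\mathbf D$, take $d_X=x'$. The query equals $\mathbf d_{\mathbf O}$.

In any experiment $C$ receives $x'$ from $X$, so it returns $d'_C$. Replacing $f_C$ by the constant $d'_C$ therefore changes no transcript. It does change the query, because the $\mathsf{nat}$ paths from $C$ to $\mathbf O$ avoid $X$ by acyclicity. ∎

## D Proofs for many samples and estimation

### Theorem 3.7(a)

**Exactness.** REGROUP maintains three invariants:

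- every unit in a team follows that team's history;
- every unit of a solo sample follows that sample's history;
- exactly $bg_h$ pooled samples have history $h$.

Step 2(c) has enough units of each type outside $J$, because $\sum_yg_{hy}\le g_h$. A unit whose assignment omits $B$ and which follows $h$ also follows $hy$ once it is fed. Step 2(d) terminates almost surely, since (2) gives

$$P(E_{B'}(h))\ge\tilde Q(h)>0. \tag{3}$$

At each stage the $bg$ samples use distinct units, and the matching can be fixed at the start of the stage. By Lemma B.2, their next coordinates are conditionally independent and have the correct conditional laws. The chain rule shows that the samples are i.i.d. with law $\tilde Q$.

**Cost.** The initial teams use $ag\le\chi_f(H)m+a$ units. All other units are selected in step 2(d). Let $s$ be the largest domain size.

Fix a history $h$ of length $k\le r-1$ with $\tilde Q(h)>0$, and condition on the transcript at the start of stage $k$. If $g_h>0$, the threshold in step 2(b), or the initial value when $k=0$, ensures that

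$$g_h\ge g\eta^k\ge g\eta^{r-1}=\eta^{-2}. \tag{4}$$

Put $p_y=\tilde Q(y\mid h)$. Each $c_j(y)$ is $\text{Binomial}(g_h,p_y)$, and

$$g_{hy}\ \ge\ g_hp_y-\sum_{j\in J}|c_j(y)-g_hp_y|-g\eta^{k+1}.$$

Sum over $y$ and use (4). The conditional expected number of teams lost is

$$\mathbb E\Big[g_h-\sum_yg_{hy}\Big]\ \le\ s\big(b\sqrt{g_h}+g\eta^{k+1}\big)\ \le\ s(b+1)\,\eta\,g_h .$$

Each lost team creates $b$ solo samples. By (3), each of these needs at most $r/\tilde Q(h)$ fresh units in expectation.

Now remove the conditioning. The number $bg_h$ is at most the number of samples with history $h$, so exactness gives $\mathbb E g_h\le g\tilde Q(h)$. The expected cost charged to $h$ is therefore at most

$$\frac{br}{\tilde Q(h)}\cdot s(b+1)\eta\cdot g\tilde Q(h)=rsb(b+1)\,g^{r/(r+1)}.$$

The probability $\tilde Q(h)$ has cancelled. There are at most $s^r$ histories of length less than $r$, which proves the bound. ∎

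### A parity model

Both remaining lower bounds use one family of SCMs. It adapts the parity constructions of identification theory (Shpitser and Pearl, 2006). Assume that the instance is regular, so that each block is connected by bidirected edges.

Identify two spare values of each $V\in\mathbf D$ with the bits 0 and 1. For each $V\in\mathbf D\setminus\mathbf O$, choose a child $\sigma(V)$ along a $\mathsf{nat}$ edge. Choose a distinguished variable in each block.

Take independent fair bits $U_V$ for $V\in\mathbf D$, and $U_e$ for the bidirected edges within $\mathbf D$. Take further independent bits $Z_B\sim\text{Bernoulli}(\theta_B)$, one per block. For $V\in B$, put

$$\xi_V=\bigoplus_{e\ni V}U_e\ \oplus\ \mathbb 1[V\text{ is distinguished}]\,Z_B .$$

Call an input to $f_V$ *valid* if every edge with a constant label carries that label, and every $\mathsf{nat}$ edge carries one of the two chosen values of its tail. Define

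$$f_V=\begin{cases}\xi_V\oplus\displaystyle\bigoplus_{X:\,\sigma(X)=V}(\text{input from }X)&\text{on a valid input},\\[2pt] U_V&\text{otherwise.}\end{cases}$$

Variables outside $\mathbf D$ are constant. Call this SCM $\mathcal M_\theta$. A unit *completes* $B$ when all mechanisms of $B$ have been run on it with valid inputs. Let $n_B$ be the number of units that complete $B$.

**Lemma D.1.**

(a) The query has odd parity on $\mathbf O$ with probability $q(\theta)=\frac12\big(1-\prod_B(1-2\theta_B)\big)$.

(b) The blocks completed by one unit form an independent set of $H$. Consequently, with the weights in (1), $\sum_Bw_Bn_B$ is at most the number of units selected.

(c) A step that completes $B$ reveals that unit's $Z_B$, which is $\text{Bernoulli}(\theta_B)$ given the past. The conditional law of every other step does not depend on $\theta$. A finite transcript $\tau$ therefore has probability

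$$L_\theta(\tau)=c(\tau)\prod_B\theta_B^{s_B}(1-\theta_B)^{n_B-s_B},$$

where $s_B$ counts the revealed bits $Z_B$ that equal 1.

*Proof.* (a) All inputs in the definition of $\tilde{\mathbf D}$ are valid. Add the equations for all $\tilde V$ modulo 2. Each variable outside $\mathbf O$ and each $U_e$ occurs twice. This leaves $\bigoplus_{W\in\mathbf O}\tilde W=\bigoplus_BZ_B$.

(b) In a completed block, a constant request is delivered its label, and a $\mathsf{nat}$ request is delivered a spare value. Different labels thus have different delivered values. Apply Lemma B.1.

(c) Over $\mathbb F_2$, the incidence map of a connected graph has the even-weight vectors as its image. Given $Z_B$, the vector $(\xi_V)_{V\in B}$ is therefore uniform among vectors with parity $Z_B$. Any proper subset of its coordinates consists of independent fair bits, independent of $Z_B$.

A valid run reveals exactly $\xi_V$, and an invalid run reveals exactly $U_V$. Each mechanism runs at most once per unit, and different unit–block pairs are independent. Every reading in $\mathbf D$ is thus a fair bit given the past, unless it reveals the last coordinate of $(\xi_V)_{V\in B}$. Revealing that coordinate is equivalent to revealing $Z_B$. ∎

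### Theorem 3.7(b)

Take a protocol with finite expected cost and error at most $\varepsilon$. Let $A$ be the event that all $m$ reported samples have even parity. In $\mathcal M_0$ it has probability at least $1-\varepsilon$.

Fix a block $B$ and $z\in(0,1)$. Put $\theta_B=1-z$, and set the other coordinates of $\theta$ to 0. By Lemma D.1(a,c),

$$z^m+\varepsilon\ \ge\ P_\theta(A)\ \ge\ \mathbb E_0[\mathbb 1_A\,z^{n_B}]\ \ge\ \mathbb E_0[z^{n_B}]-\varepsilon. \tag{5}$$

If $\varepsilon=0$, letting $z\to0$ shows that $n_B\ge m$ almost surely in $\mathcal M_0$. This holds for every block. By Lemma D.1(b), the protocol then uses at least $\chi_m(H)$ units almost surely.

For general $\varepsilon$, take $z=e^{-1/m}$. Jensen's inequality and (5) give $\exp(-\mathbb E_0n_B/m)\le e^{-1}(1+2e\varepsilon)$. Hence $\mathbb E_0n_B\ge(1-2e\varepsilon)m$. Multiply by $w_B$, sum over $B$, and apply Lemma D.1(b). ∎

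### Theorem 4.1

Write $\rho=\chi_f(H)$. By Thm. 3.7(a), an expected budget of $n$ units yields $m=(1-o(1))n/\rho$ exact samples. Their empirical frequencies have risk $1/m$, which proves the upper bound.

For the lower bound we use the van Trees argument (Gill and Levit, 1995), applied to the event of odd parity. Fix $0<\delta<1/(8\rho)$. Set $\theta_B=0$ when $w_B=0$, and omit these blocks from the sums below.

Give the other coordinates independent priors on $[\delta w_B,(1+\delta)\delta w_B]$. Choose continuously differentiable densities that are positive inside the interval, vanish at its endpoints, and have finite Fisher information. Let $\pi$ be the joint density. Since $w_B\le1$, on its support we have

$$\theta_B\le2\delta,\qquad 0<q(\theta)\le\sum_B\theta_B\le(1+\delta)\delta\rho,\qquad \partial_Bq\ge1-4\delta\rho. \tag{6}$$

Take a protocol with expected budget $n$, and let $\hat q$ be its estimate of $q(\theta)$. Averaging over the agent's remaining randomness, we may assume that $\hat q$ is a function of the transcript. Define

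$$\Lambda=\sum_Bw_B\,\partial_B\log(\pi L_\theta)=\sum_Bw_B\,\partial_B\log\pi+\sum_Bw_B\frac{s_B-\theta_Bn_B}{\theta_B(1-\theta_B)}.$$

For fixed $\theta$, Lemma D.1(c) shows that the last sum is the terminal value of a martingale. Each completion of $B$ contributes conditional variance $w_B^2/(\theta_B(1-\theta_B))$. The expected number of completions is finite, so the martingale is bounded in $L^2$. Its terminal value has mean zero and second moment

$$\sum_B\frac{w_B^2\,\mathbb E_\theta n_B}{\theta_B(1-\theta_B)}\ \le\ \frac{\sum_Bw_B\,\mathbb E_\theta n_B}{\delta(1-2\delta)}\ \le\ \frac n{\delta(1-2\delta)}.$$

Under the joint law of $\theta$ and the transcript, it follows that $\mathbb E\Lambda^2\le n/(\delta(1-2\delta))+K$, where $K$ does not depend on $n$ or on the protocol.

Integrate by parts in $\theta$ for each transcript, and sum over the countably many transcripts. The sum converges absolutely because $\hat q-q$ is bounded and $\Lambda\in L^2$. This gives

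$$\mathbb E[(\hat q-q)\Lambda]=\sum_Bw_B\,\mathbb E\,\partial_Bq\ \ge\ \rho(1-4\delta\rho).$$

By Cauchy–Schwarz and the bound on $q$ in (6),

$$R(n)\ \ge\ \frac1{(1+\delta)\delta\rho}\cdot\frac{\rho^2(1-4\delta\rho)^2}{n/(\delta(1-2\delta))+K}.$$

Multiply by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

## E Hardness proof

### Theorem 4.3

Admissibility can be checked and $H$ can be built in polynomial time. The first claim therefore follows from Thm. 3.5, Example 3, and the NP-completeness of 3-colouring.

For the second claim we reduce from the PSPACE-complete problem of deciding
$$\exists x_1\forall y_1\cdots\exists x_k\forall y_k\ \varphi,$$
where $\varphi$ is a 3-CNF formula (Stockmeyer and Meyer, 1973).

**Construction.** The standard reduction from 3-SAT to 3-colouring (see Garey et al., 1976) gives a graph with the following properties.

- It contains a triangle $\top,\bot,*$, and a triangle $z,\bar z,*$ for each Boolean variable $z$. There are no other edges among these vertices.
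- Read $z$ as true when it has the colour of $\top$. A proper 3-colouring of these vertices extends to the whole graph exactly when this assignment satisfies $\varphi$.

Add vertices $\top_1,\dots,\top_k$, each adjacent to $\bot$ and $*$, and call the result $\Gamma$. Build the instance of Example 3 for $\Gamma$, naming outcomes after vertices and keeping Rand only for the roots. Put $x_0=\top$. For $i=1,\dots,k$, add:

- an arrow $x_{i-1}\to x_i$ labelled $\mathsf{nat}$, with its own ctf-Rand action;
- arrows from $x_i$ to $\top_i,y_i,\bar y_i$, labelled $\mathsf{nat},1,0$ respectively, with one ctf-Rand action covering all three.

The query has one term per outcome. Its subscript lists the constant labels entering that outcome and its ancestors along $\mathsf{nat}$ edges. An outcome and those ancestors are independent in $\Gamma$, so the subscript is well defined. The query is admissible and all blocks are singletons.

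The graph $H_{\mathbf d}$ is $\Gamma$ with one extra edge for each $i$. This edge joins $\top_i$ to $\bar y_i$ if $d_{x_i}=1$, and to $y_i$ if $d_{x_i}=0$. In a proper 3-colouring, it forces the truth value of $y_i$ to equal $d_{x_i}$.

**If the formula is true.** Identify three units with the three colours. Run $x_0$ on the unit $\top$. For $i=1,\dots,k$, run $x_i$ on unit $\top$ or $\bot$, as a winning strategy prescribes, and treat its output as the opponent's choice of $y_i$. Every run is given its demanded input, each controller being performed when first needed.

The resulting partial colouring extends to a proper colouring of $H_{\mathbf d}$, a graph that is now determined. Run each remaining outcome on the unit of its colour. Properness ensures that all demands on an action within one unit agree.

Each outcome is run once, on its demanded input, in a unit chosen independently of that outcome's exogenous variables. The sample is therefore exact, and $N\le3$.

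**If $N\le3$.** There are finitely many deterministic SCMs. Fix the agent's randomness so that its answer is correct in all of them.

For $\beta\in\{0,1\}^{k+1}$, let $\mathbf d$ equal $\beta_i$ at $x_i$ and 0 at the other outcomes. Call a run of an outcome *aligned* if its inputs from the roots equal their labels. In the SCM $\mathcal M_\beta$ the roots are constant, an aligned run of $v$ returns $d_v$, and any other run returns 0. The query equals $\mathbf d$.

Every outcome $v$ must be run on its demanded input in some unit $c(v)$. Otherwise we could change $f_v$ at that input alone, which would change the correct answer but not the transcript. By Lemma B.1, $c$ is a proper 3-colouring of $H_{\mathbf d}$.

Each $x_i$ lies in a triangle of $\Gamma$. The other two vertices occupy the other two units and need conflicting root values there. So $x_i$ has exactly one aligned run. It takes place on unit $c(x_i)$ and receives the demanded input.

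These runs occur in the order $x_0,\dots,x_k$. Suppose instead that the aligned run of $x_{i+1}$ precedes that of $x_i$. Flipping $\beta_i$ changes nothing before the aligned run of $x_i$. The only aligned run of $x_{i+1}$ would then still receive $\beta_i$, although it must now receive $1-\beta_i$. This is a contradiction.

Fix $\beta_0=0$. By this ordering, $c(x_0),\dots,c(x_i)$ depend only on $\beta_1,\dots,\beta_{i-1}$. Declaring $x_i$ true when $c(x_i)=c(\top)$ is thus a strategy against the choices $y_i=\beta_i$. It wins for every $\beta$, because $c$ properly colours $H_{\mathbf d}$. Hence the formula is true. ∎
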